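# Weak convergence of CQ and projection algorithms for finitely many constraints: gaps $O(\log n)$ suffice and gaps $(\log n)^{1+\varepsilon}$ do not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the averaged CQ algorithm for a consistent split feasibility problem with finitely many closed convex constraints in Hilbert spaces, when each iteration uses one constraint. The method of successive projections is a special case. The classical weak convergence theorems require bounded gaps between two uses of a constraint. We prove that gaps $O(\log n)$ at iteration $n$ suffice, for step sizes and weights in the usual compact ranges. We also prove that the exponent of $\log n$ cannot be raised. For every $\varepsilon>0$ there are finitely many closed convex cones in $\ell^2$, their number depending on $\varepsilon$, whose successive projections fail to converge weakly along an order with gaps eventually at most $(\log n)^{1+\varepsilon}$. We conclude with applications to random orders and to smooth convex minimization.

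**MSC:** 47H09; 47J25; 90C25

**Keywords:** Split feasibility problems; CQ algorithms; Successive projections; Control sequences; Weak convergence

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of two real Hilbert spaces, and let $A$ be a bounded linear operator between the spaces. The split feasibility problem of Censor and Elfving [10] asks for $x\in C$ with $Ax\in Q$. Byrne [9] solved it by the CQ algorithm, and Xu [25] proved weak convergence of the averaged version

$$x_{n+1}=\mu_nx_n+(1-\mu_n)P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).\tag{1.1}$$

Censor, Gibali and Reich [11] replaced the two sets by solution sets of variational inequalities. In 2018, Lohawech, Kaewcharoen and Farajzadeh [19] added a fixed point constraint and considered

$$\begin{aligned}y_n&=\mu_nx_n+(1-\mu_n)P_C\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\\ z_n&=P_C(y_n-\lambda_nf(y_n)),\\ x_{n+1}&=\alpha_ny_n+(1-\alpha_n)SP_C(y_n-\lambda_nf(z_n)),\end{aligned}\tag{1.2}$$

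where $S,T$ are nonexpansive and $f$ is monotone and Lipschitz continuous. Their theorem is stated for arbitrary $\mu_n,\alpha_n\in(0,1)$, which would allow a constraint to be practically switched off for any length of time. Their proof, however, needs the weights to stay away from the endpoints, so that every constraint is enforced in every iteration. This raises a basic question: *for how long can a constraint be left unused without losing weak convergence?*

We study this question for (1.1) with finitely many constraints. Let $A_i:H\to H_i$ be nonzero bounded linear operators, let $C\subset H$ and $Q_i\subset H_i$ be closed and convex, and put

$$\Gamma=\{x\in C: A_ix\in Q_i\text{ for }i=1,\dots,m\}.\tag{1.3}$$

Given an *order* $r:\mathbb N\to\{1,\dots,m\}$ and $x_1\in C$, let

$$x_{n+1}=\mu_nx_n+(1-\mu_n)P_C\big(x_n-\gamma_nA_{r(n)}^*(I-P_{Q_{r(n)}})A_{r(n)}x_n\big).\tag{1.4}$$

For $C=H$, $A_i=I$, $\gamma_n=1$ and $\mu_n=0$ this is the method of successive projections,

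$$x_{n+1}=P_{Q_{r(n)}}x_n.\tag{1.5}$$

The *gap* $L(n)$ of the order is the least $L$ for which $r(n),\dots,r(n+L-1)$ contains every index.

Bregman [7] proved weak convergence of (1.5) for the cyclic order, and Browder [8] did so for bounded gaps; see also [2]. Norm convergence can fail for two sets, by Hundal's example [16]. Tseng's quasi-cyclic orders [23] allow growing gaps, but his result yields a feasible weak cluster point rather than convergence of the whole sequence.

For arbitrary orders, weak convergence is known for subspaces [1] and for at most three convex sets [13]. Borodin and Kopecká [6] record the general case as open. For subspaces, norm convergence holds for bounded gaps [21] and fails for arbitrary orders [17, 18]. Special orders with unbounded gaps are studied in [14, 15, 20]. We know of no published growth condition on $L(n)$, other than boundedness, that gives weak convergence for arbitrary convex sets.

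In this paper we determine the critical power of $\log n$.

1. If $\Gamma\neq\emptyset$, the parameters lie in the usual compact ranges and $L(n)=O(\log n)$, then (1.4) converges weakly to a point of $\Gamma$ (Theorem 3.1).
2. For each $\varepsilon>0$, the sequence (1.5) can fail to converge weakly for finitely many closed convex cones, although $L(n)\le(\log n)^{1+\varepsilon}$ for all large $n$. The number of cones depends on $\varepsilon$ (Theorem 3.3).

The main tool for the second statement is Theorem 3.5. It says that a number of convex sets depending only on $\varepsilon$ can move a point through distance $1$ by at most $N^{1+\varepsilon}$ projections, each of length at most $1/N$. The sets may depend on $N$, but their number does not.

Several ingredients have precedents. Comparing an iterate with earlier iterates is familiar from [21] and from last-iterate estimates such as [22]. Turning a vector slowly into a new direction is Hundal's device [16]. Separated scales that let one set imitate many appear in [17, 18], and links between projections and proximal mappings appear in [4]. Lemma 3.4 borrows the idea of encoding a disjunction by logarithmically many variables [24]. Lemma 3.6 was suggested by the geometric phase [5].

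## 2 Preliminaries

All spaces are real Hilbert spaces, and $d(x,B)$ is the distance from $x$ to $B$.

**Lemma 2.1** ([3]) *Let $B$ be nonempty, closed and convex. Then $z=P_Bx$ if and only if $z\in B$ and $\langle x-z,y-z\rangle\le0$ for all $y\in B$. The mapping $P_B$ is nonexpansive, and it is positively homogeneous if $B$ is a cone. The gradient of $\frac12d(\cdot,B)^2$ is $I-P_B$.*

Applying the characterization to the point $P_By$ gives

$$\langle x-P_Bx,\,y-P_Bx\rangle\le d(x,B)\,d(y,B)\quad\text{for all }x,y.\tag{2.1}$$

**Lemma 2.2** ([3, Chapter 5]) *Let $\Gamma$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-y\|\le\|x_n-y\|$ for all $n$ and all $y\in\Gamma$, and that every weak cluster point of $\{x_n\}$ lies in $\Gamma$. Then $\{x_n\}$ converges weakly to a point $z\in\Gamma$, and $z=\lim P_\Gamma x_n$.*

We say that a mapping $T$ *carries $y$ to $y'$ with error $\delta$* if $\|Ty-y'\|\le\delta$. When nonexpansive mappings are composed, their errors add. A *word* is a finite list of indices. To *run* a word is to project successively onto the sets with those indices, and a *step* is the displacement made by one projection.

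**Definition 2.3** A *pusher of type $(p,\ell,s,D)$* consists of a finite-dimensional space $Z$, at most $p$ nonempty closed convex sets $G_a\subset\mathbb R\times Z$, and a word of length at most $\ell$ in which every index $a$ occurs, such that:

- (P1) each $G_a$ is invariant under $(t,z)\mapsto(-t,z)$;
- (P2) for every $t\in[-1,1]$, running the word from $(t,0)$ ends at $(0,0)$, and all steps have length at most $s$;
- (P3) each function $d((t,z),G_a)$ is $D$-Lipschitz in $t$.

The sets need not have a common point. Condition (P3) always holds with $D=1$.

**Example 2.4** (i) The intervals $\{|t|\le1-a/N\}$, $a=1,\dots,N$, taken in this order, form a pusher of type $(N,N,1/N,1)$.

(ii) For $W\in\mathbb N$, let $G_1=\{z\ge(|t|+1)/W\}$ and $G_2=\{z=0\}$ in $\mathbb R^2$. For $0\le t\le1$,

$$P_{G_2}P_{G_1}(t,0)=\Big(\max\Big\{0,\frac{t-W^{-2}}{1+W^{-2}}\Big\},0\Big),$$

and both steps have length at most $2/W$. Also $G_1+(u,|u|/W)\subset G_1$ for all real $u$. Repeating the pair $W^2$ times therefore gives a pusher of type $(2,2W^2,2/W,1/W)$.

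A pusher can be used to execute another projection in small steps.

**Lemma 2.5** *Let $\{G_a\}$ be a pusher of type $(p,\ell,s,D)$, let $B\subset Y$ be nonempty, closed and convex, and let $h>0$. The sets*

$$G_a[B,h]=\{(y,z)\in Y\times Z:(d(y,B),z)\in hG_a\}$$

*are nonempty, closed and convex, and*

$$d\big((y,z),G_a[B,h]\big)=d\big((d(y,B),z),hG_a\big).\tag{2.2}$$

*If $d(y,B)\le h$, running the word on these sets from $(y,0)$ ends at $(P_By,0)$. All steps have length at most $hs$, and the first component stays on the segment $[y,P_By]$.*

*Proof* By (P1) and convexity, decreasing $|t|$ preserves membership in $hG_a$. This gives the first assertion. It also shows that if $t=d(y,B)$ and $(t',z')=P_{hG_a}(t,z)$, then $0\le t'\le t$.

Let $y'$ be the point of $[y,P_By]$ at distance $t'$ from $P_By$. Then $(y',z')\in G_a[B,h]$, and its distance from $(y,z)$ is the right side of (2.2). No point of $G_a[B,h]$ is closer, because $(y,z)\mapsto(d(y,B),z)$ is nonexpansive. Thus $(y',z')$ is the projection of $(y,z)$. Since $P_By'=P_By$, the remaining assertions follow from (P2). □

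## 3 Main results

We begin with the convergence theorem.

**Theorem 3.1** *Let $\Gamma$ in (1.3) be nonempty. Suppose that, for some $a\in(0,1]$ and all $n$,*

$$0\le\mu_n\le1-a,\qquad a\le\gamma_n\|A_{r(n)}\|^2\le2-a.$$

*If $L(n)=O(\log n)$, then the sequence (1.4) converges weakly to a point $z\in\Gamma$, and $z=\lim P_\Gamma x_n$.*

*Proof* After rescaling $A_i$, $Q_i$ and $\gamma_n$, we may assume $\|A_i\|=1$. Put

$$\rho(x)=\max_i d(A_ix,Q_i),\qquad \rho_n=\rho(x_n),\qquad s_n=d(A_{r(n)}x_n,Q_{r(n)}).$$

The function $\rho$ is convex and $1$-Lipschitz. We have $s_n\le\rho_n$ and, since $x_n\in C$, also $\|x_{n+1}-x_n\|\le2s_n$.

Let $y\in C$ and $i=r(n)$. By (2.1),

$$\langle(I-P_{Q_i})A_ix_n,\,A_ix_n-A_iy\rangle\ge s_n^2-s_n\rho(y).$$

The nonexpansiveness of $P_C$ and the convexity of $\|\cdot\|^2$ now give

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-a^3s_n^2+4s_n\rho(y).\tag{3.1}$$

Taking $y\in\Gamma$ shows that $\|x_n-y\|$ is nonincreasing and that $\sum s_n^2<\infty$. Since $\rho$ is weakly lower semicontinuous, Lemma 2.2 reduces the theorem to showing that $\rho_n\to0$.

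For large $N$, put

$$L=\max_{N/2\le n\le N}L(n)=O(\log N),\qquad E_N=\sum_{n\ge N/2}s_n^2.$$

Then $E_N\to0$. For $N/2\le n\le N$, every index is used at one of the times $n,\dots,n+L-1$. Hence $\rho_n\le2(s_n+\dots+s_{n+L-1})$, and so

$$\sum_{N/2\le n\le N}\rho_n^2\le4L^2E_N.\tag{3.2}$$

Suppose that $\rho_N\ge\delta>0$ for infinitely many $N$. Take such an $N$, large, and let $K=\lfloor\frac14\log_2N\rfloor$. By (3.2), some $n\in[N/2,N]$ satisfies $\rho_n^2\le8L^2E_N/N\le\delta^24^{-K}$. For $1\le k\le K$ we may therefore let $n_k$ be the last $n\in[N/2,N]$ with $\rho_n\le\delta2^{-k}$.

Since $\rho$ is $1$-Lipschitz, $\|x_N-x_{n_k}\|\ge\delta/2$. Sum (3.1) from $n_k$ to $N-1$ with $y=x_{n_k}$, and use $s_{n_k}\le\delta2^{-k}$. This yields

$$\frac{\delta^2}4\le4\delta^24^{-k}+4\sum_{n_k<n<N}\delta2^{-k}s_n.\tag{3.3}$$

If $n_k<n\le N$, then $\delta2^{-k}<\rho_n$. For fixed $n$, these numbers $\delta2^{-k}$ thus have sum at most $2\rho_n$. Adding (3.3) over $k$, and using the Cauchy–Schwarz inequality and (3.2), we obtain

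$$\frac{K\delta^2}4\le\frac43\delta^2+8\sum_{N/2\le n\le N}s_n\rho_n\le\frac43\delta^2+16LE_N.$$

The left side is at least a positive multiple of $\log N$, whereas the right side is $o(\log N)$. This is a contradiction. □

**Remark 3.2** Theorem 3.1 covers (1.5) and its relaxed versions, and so extends the bounded-gap theorem for projections. It uses no regularity, symmetry or compactness of the sets.

The next theorem shows that the exponent of $\log n$ is optimal.

**Theorem 3.3** *For every $\varepsilon>0$ there are an integer $m$, closed convex cones $Q_1,\dots,Q_m\subset\ell^2$, a starting point $x_1$ and an order with*

$$L(n)\le(\log n)^{1+\varepsilon}\quad\text{for all large }n,$$

*such that the sequence (1.5) does not converge weakly.*

The orbit will make infinitely many excursions, in each of which a fixed coordinate rises and then returns to zero. An excursion needs a long gap, so the orbit must first wait until $n$ is large. During the wait it is very close to all the sets. As the proof of Theorem 3.1 suggests, leaving that position takes about $\log n$ stages, and their total cost must be small. Lemma 3.4, Theorem 3.5 and Lemma 3.6 make these stages cheap. Lemmas 3.7 and 3.8 construct the excursions.

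The first lemma executes one pusher by means of another. Only the logarithm of the number of sets of the executed pusher enters the result.

**Lemma 3.4** *Let $\{G_a\}$ be a pusher of type $(p_1,\ell_1,s_1,D)$ and let $\{B_j\}$ be a pusher of type $(2^b,\ell_2,s_2,1)$, where $b\ge2$ is an integer. If $s_1\le1$ and $D\ell_2\le1$, then there is a pusher of type*

$$(7bp_1,\ 6b\ell_1\ell_2,\ bs_1s_2,\ D).$$

*Proof* Let $G_a\subset\mathbb R\times Z_1$ and $B_j\subset Y=\mathbb R\times Z_2$. Put $h=s_2$ and $\sigma=s_1s_2\le h$. Assign distinct $b$-element subsets $S_j\subset\{1,\dots,2b\}$ to the indices $j$. We work with points $(y,z,\lambda)\in Y\times Z_1\times\mathbb R^{2b}$. The distinguished coordinate $t$ is the first coordinate of $y$.

Write $g_{a,j}(y,z)=d((y,z),G_a[B_j,h])$. We use three families of sets:

- the sets $\Omega_a=\{(y,z,\lambda): g_{a,j}(y,z)+b\sigma\le\sum_{c\in S_j}\lambda_c\text{ for every }j\}$;
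- the hyperplanes $\{\lambda_c=0\}$;
- for each $c$ and each $v\in\{0,2h\}$, the sets $G_a[\{v\},2h]$ in the variables $(\lambda_c,z)$, with the other variables free.

There are at most $p_1+2b+4bp_1\le7bp_1$ of them. All are nonempty, closed, convex and symmetric in $t$.

Only the sets $\Omega_a$ involve $t$. Changing $t$ by $u$ changes each $g_{a,j}$ by at most $D|u|$, by (2.2) and (P3). Raising every $\lambda_c$ by $D|u|/b$ then restores membership in $\Omega_a$. This correction has norm at most $D|u|$, so (P3) holds with the constant $D$.

Consider the orbit of the pusher $\{B_j\}$ from $(t,0)$, where $|t|\le1$. Its polygonal path has length at most $\ell_2h$ and meets every $B_i$. Therefore

$$d(y,B_i)\le\ell_2h\quad\text{for every $i$ and every $y$ on this path.}\tag{3.4}$$

We imitate each projection $P_{B_j}$ of this orbit in two stages, starting with $z=0$ and $\lambda\in\{0,2h\}^{2b}$.

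*First stage.* Using the third family and Lemma 2.5, we set $\lambda_c=0$ for $c\in S_j$ and $\lambda_c=2h$ for $c\notin S_j$. This takes at most $2b\ell_1$ steps of length at most $2\sigma$, and it returns $z$ to $0$.

*Second stage.* We imitate the run on the sets $G_a[B_j,h]$, which takes $(y,0)$ to $(P_{B_j}y,0)$. Let $(y,z)\mapsto(y',z')$ be one of its steps, with index $a$. It has length at most $\sigma$. We claim that

$$P_{\Omega_a}(y,z,\lambda)=(y',z',\lambda'),\tag{3.5}$$

where $\lambda'_c=\sigma$ for $c\in S_j$ and $\lambda'_c=2h$ otherwise.

The point on the right satisfies the constraint $j$ with equality. If $i\ne j$, then (2.2), (P3) and (3.4) give

$$g_{a,i}(y',z')\le g_{a,j}(y',z')+D\ell_2h\le h.$$

Moreover $S_i\not\subset S_j$, so $\sum_{c\in S_i}\lambda_c'\ge2h+(b-1)\sigma\ge h+b\sigma$. Thus $(y',z',\lambda')\in\Omega_a$. For any $(y'',z'',\lambda'')\in\Omega_a$, inequality (2.1) gives

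$$\big\langle(y,z,\lambda)-(y',z',\lambda'),\,(y'',z'',\lambda'')-(y',z',\lambda')\big\rangle\le\sigma g_{a,j}(y'',z'')-\sigma\sum_{c\in S_j}(\lambda_c''-\sigma)\le0.$$

This proves (3.5). The step (3.5) has length at most $\sqrt{b+1}\,\sigma\le b\sigma$. We follow it by the $b$ projections onto $\{\lambda_c=0\}$, $c\in S_j$, which restore $\lambda$.

After the whole orbit has been imitated, we reset $\lambda$ to $0$ as in the first stage. The resulting word does not depend on $t$, and its length is at most $(3b+1)\ell_1\ell_2+2b\ell_1\le6b\ell_1\ell_2$. Finally, we discard any unused sets. □

**Theorem 3.5** *There is an integer $q_0$ such that, for all integers $q\ge q_0$ and $N\ge1$, there is a pusher of type*

$$\big(2^{q^3},\ N^{1+10/q},\ 1/N,\ 1\big).$$

*Proof* Choose $q_0\ge10$ so that, for $q\ge q_0$ and $b=8q^3$,

$$2(7b)^q(2b)^{q+9}\le2^{q^2}.\tag{3.6}$$

We use induction on $N$, for all $q\ge q_0$ simultaneously. If $N\le2^{q^3}$, Example 2.4(i) suffices.

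Otherwise $N^{1/q}>2^{q^2}$. Put $M=\lceil bN^{1/q}\rceil$, so that $M\le2bN^{1/q}\le N^{2/q}<N$. The induction hypothesis for $M$ and $2q$ gives a pusher $\mathcal B$ of type $(2^b,M^{1+5/q},1/M,1)$.

Start with the pusher of type $(2,2M^4,2/M^2,1/M^2)$ from Example 2.4(ii). Apply Lemma 3.4 $q$ times, each time with the current pusher as $\{G_a\}$ and with $\mathcal B$ as $\{B_j\}$. The hypotheses hold each time, because $D=M^{-2}$ never changes, $M^{1+5/q}\le M^2$, and the step bound is multiplied by $b/M\le1$.

The final pusher has at most $2(7b)^q\le2^{q^3}$ sets, and its steps have length at most $(b/M)^q\le1/N$. By (3.6), its length is at most

$$2M^4(6b)^qM^{q+5}\le2(6b)^q(2b)^{q+9}N^{1+9/q}\le N^{1+10/q}.\qquad\square$$

Next we turn a pusher into cones that rotate a vector arbitrarily slowly and with little loss of norm. Write $u(\psi)=(\cos\psi,\sin\psi)$.

**Lemma 3.6** *Take a pusher with $p$ sets and of type $(p,\ell,s,1)$, where $s\le1$, and let $0<\eta\le1/(10\ell)$. There are a finite-dimensional space $V$, a family of $3p$ closed convex cones in $\mathbb R^2\times V$, and products $T^+,T^-$ of at most $8\ell$ projections, each using every cone, with the following properties for $0\le\varrho\le1$ and $|\psi|\le\pi/4$.*

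*(i) $T^\pm$ carries $(\varrho u(\psi),0)$ to $\big(\varrho u(\psi+4\eta^2(\pm1-\tan\psi)),0\big)$ with error $O(\eta^2\ell s^2+\eta^3\ell^4)$. The implied constant is absolute.*

*(ii) The point $(\varrho u(\psi),0)$ is within $8\eta\ell$ of every cone.*

*Proof* Let $V=\mathbb R\times Z$. For a closed convex set $F\subset V$ and a vector $e\in V$, define the closed convex cone

$$K(F,e)=\operatorname{cl}\{(\beta,\tau,v):\beta>0,\ v\in\eta(\beta F+\tau e)\}.$$

We use $K_a^\pm=K(4G_a+(\pm2,0),(-1,0))$ and $K_a^0=K(4G_a,0)$. Let $U_\pm$ run the word of the pusher first on the cones $K_a^\pm$ and then on the cones $K_a^0$.

Fix $|\tau|\le2$. Let $(F_k,e_k)$ describe the $k$th cone used by $U_\pm$, counting from $k=0$. Define

$$w_0=0,\qquad w_{k+1}=P_{F_k+\tau e_k}w_k.$$

By (P2), this orbit goes to $(\pm2-\tau,0)$ and then back to $0$. Put $d_k=w_{k+1}-w_k$ and $f_k=w_{k+1}-\tau e_k\in F_k$. Then

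$$\sum\|d_k\|\le8\ell,\qquad \sum\|d_k\|^2\le32\ell s^2,\qquad\|f_k\|\le10\ell.$$

The point $(1,\tau,\eta w_{k+1})$ belongs to the $k$th cone. By homogeneity, this proves (ii).

Define $\xi_k=(\beta_k,\tau_k,\eta w_k)$ by $\xi_0=(1,\tau,0)$ and

$$\xi_{k+1}-\xi_k=\Delta_k:=\big(-\eta^2\langle d_k,f_k\rangle,\ -\eta^2\langle d_k,e_k\rangle,\ \eta d_k\big).$$

Then $|\beta_k-1|\le80\eta^2\ell^2<1$ and $|\tau_k-\tau|\le8\eta^2\ell$. For $\beta'>0$, $\tau'\in\mathbb R$ and $f\in F_k$, Lemma 2.1 gives

$$\big\langle\Delta_k,(\beta',\tau',\eta(\beta'f+\tau'e_k))\big\rangle=\eta^2\beta'\langle d_k,f-f_k\rangle\ge0.$$

Equality holds at the point $\xi'=(\beta_{k+1},\tau_{k+1},\eta(\beta_{k+1}f_k+\tau_{k+1}e_k))$ of the cone. Hence the projection of $\xi'-\Delta_k$ onto this cone is $\xi'$. Since $\|\xi'-\xi_{k+1}\|=O(\eta^3\ell^3)$, the $k$th projection carries $\xi_k$ to $\xi_{k+1}$ with error $O(\eta^3\ell^3)$.

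The total change of $\tau_k$ is $\phi=\eta^2(\pm2-\tau)$. The path $\{w_k\}$ is closed, so $\sum\langle d_k,w_{k+1}\rangle=\frac12\sum\|d_k\|^2$. The total change of $\beta_k$ is therefore

$$-\tau\phi-\tfrac12\eta^2\sum\|d_k\|^2.$$

Thus $U_\pm$ adds $\phi(-\tau,1)$ to $(1,\tau)$, with error $O(\eta^2\ell s^2+\eta^3\ell^4)$. By homogeneity, whenever $|\psi|\le\arctan2$, it carries $(\varrho u(\psi),0)$ to

$$\big(\varrho u(\psi+\eta^2(\pm2-\tan\psi)),0\big)$$

with an error of the same order.

Set $T^+=U_-U_+^3$ and $T^-=U_+U_-^3$. Each factor changes the angle by at most $4\eta^2\le0.04$. So the intermediate angles stay in the permitted range, and their tangents differ from $\tan\psi$ by $O(\eta^2)$. Adding the four changes proves (i). □

We now construct the excursions. Call a polygonal path with coloured edges *outward* if $\langle d,y\rangle\ge0$ whenever $d$ is the displacement along an edge and $y$ lies on any edge of the same colour.

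**Lemma 3.7** *Let $e,e'$ be orthonormal and let $0<\delta\le1$. For some $M$ and some $\kappa\in[1,1+\delta]$, there is an outward path with three colours from $e$ to $\kappa e'$ in the ball of radius $3$ of $\operatorname{span}(e,e')\oplus\mathbb R^M$.*

*Proof* Let $\vartheta=\pi/(2M)$ and put

$$w_j=(1+\vartheta^2)^j\big(\cos(j\vartheta)e+\sin(j\vartheta)e'\big)\quad(0\le j\le M),\qquad t_j=w_{j+1}-w_j.$$

For large $M$ we have $\kappa:=\|w_M\|\le1+\delta$ and $\|t_j\|<1$. Also $\langle t_j,w_i\rangle>0$ for all $i\ge j$; for $i=j$ this is the inequality $(1+\vartheta^2)\cos\vartheta>1$.

Put $v=e+e'$, so that $\langle v,w_i\rangle\ge1$. Choose $\lambda,c\in(0,1)$ so small that $\tilde t_j=t_j-\lambda v$ satisfies $\|\tilde t_j\|\le1$ and $\langle\tilde t_j,w_i\rangle\ge2c$ for $i\ge j$. Let $\zeta=\min(\lambda,c)/10$.

Let $f_0,\dots,f_{M-1}$ be an orthonormal basis of $\mathbb R^M$. Given integers $N_i$ for $i<j$, put $g_j=2\sum_{i<j}N_if_i$. We go from $w_j$ to $w_{j+1}$ by repeating $N_j$ times the following five displacements, each divided by $N_j$:

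$$\tfrac\lambda3v+f_j,\qquad\tfrac12\tilde t_j+g_j,\qquad\tfrac\lambda3v-2f_j,\qquad\tfrac12\tilde t_j-g_j,\qquad\tfrac\lambda3v+f_j.$$

Their colours are $0,+,0,-,0$. Call this part of the path stage $j$. Choose $N_j$ so large that the stage stays within $\zeta/(1+\|g_j\|)$ of the segment $[w_j,w_{j+1}]$.

Each displayed vector of colour $0$ has inner product at least $\lambda/3-3\zeta>0$ with every point of the path.

Now let $y$ lie on an edge of colour $\pm$ in stage $i$. If $i\ge j$, then $\|g_j\|\le\|g_i\|$, and so

$$\langle\tfrac12\tilde t_j\pm g_j,y\rangle\ge c-\tfrac32\zeta>0.$$

If $i<j$, we use that $\langle f_i,y\rangle=\pm1/N_i$ and $\langle f_l,y\rangle=0$ for $l>i$. This gives $\pm\langle g_j,y\rangle=2\pm\langle g_i,y\rangle\ge2-\zeta$, and hence

$$\langle\tfrac12\tilde t_j\pm g_j,y\rangle\ge2-\zeta-\tfrac32>0.\qquad\square$$

**Lemma 3.8** *Let $0<\delta_k\le\frac12$ for $k\in\mathbb N$. In a separable Hilbert space $X$ there are orthonormal vectors $e_1,a_1,b_1,a_2,b_2,\dots$ and polygonal paths $\mathcal E_k$ in the unit ball with the following properties.*

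*The path $\mathcal E_k$ starts at $b_k$, has a vertex $y$ with $\langle y,e_1\rangle=1/20$, and ends within $\delta_k$ of $a_{k+1}$. Enumerate the edges of $\mathcal E_1,\mathcal E_2,\dots$ consecutively as $[y_\nu,y_\nu']$, and put $\Delta_\nu=y_\nu'-y_\nu$. The edges can be given colours $\chi(\nu)\in\{1,\dots,8\}$ so that:*

*(i) $\langle\Delta_\nu,y_\nu'\rangle=0$;*

*(ii) $\langle\Delta_\nu,y\rangle\ge0$ for every $y$ on a later edge of the same colour;*

*(iii) if edge $\nu$ belongs to $\mathcal E_k$, then $\langle\Delta_\nu,a_l\rangle\ge0$ for all $l$, and $\langle\Delta_\nu,b_l\rangle=0$ for $l\ne k$.*

*Proof* Take further orthonormal vectors $e_2,e_3,\dots$. Form an infinite path that goes from $0$ to $r_1e_1$ along one edge, where $r_1=1/20$, and then from $r_ie_i$ to $r_{i+1}e_{i+1}$ for $i=1,2,\dots$. The $i$th block is $r_i$ times a path from Lemma 3.7 with $\delta=2^{-i}$, in new auxiliary dimensions.

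Use colours $1,2,3$ for odd blocks, $4,5,6$ for even blocks and $7$ for the first edge. Distinct blocks of equal parity are orthogonal, so the infinite path is outward. It lies in the ball of radius $\frac12$. We call it the *base path*.

The path $\mathcal E_k$ follows the base path from $0$ to $r_{k+1}e_{k+1}$, together with an orthogonal component $\varrho u$, which initially equals $b_k$. Each base edge $[p,p+d]$ is replaced by the following two operations, both in the colour of that edge.

*Advance.* Take a large integer $I$ and put $p_i=p+id/I$. Starting with $\varrho_0=\varrho$, go from $p_i+\varrho_iu$ to $p_{i+1}+\varrho_{i+1}u$, where $\varrho_{i+1}=\varrho_i-\kappa_i$ and $\kappa_i$ is the smaller root of

$$\kappa_i(\varrho_i-\kappa_i)=\langle d/I,p_{i+1}\rangle.\tag{3.7}$$

The right side is nonnegative and is $O(1/I)$. As long as $\varrho_i\ge\frac12$, the root exists and $0\le\kappa_i=O(1/I)$.

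*Turn.* Let $p'+\varrho u$ be the point reached, and let $u'$ be a unit vector in a new dimension. With $\vartheta=\pi/(2I)$, pass through the points

$$p'+\varrho(\cos\vartheta)^i\big(\cos(i\vartheta)u+\sin(i\vartheta)u'\big),\qquad i=0,\dots,I.$$

From then on, $u'$ takes the place of $u$.

Finish $\mathcal E_k$ with one more turn, in colour $8$. In this turn $p'=0$, $u$ is the direction of the whole current vector, and $u'=a_{k+1}$.

Both operations satisfy (i), so each edge lowers the squared norm by $\|\Delta_\nu\|^2$. The total decrease in one operation is $O(1/I)$. We take the integers $I$ so large that the decrease along $\mathcal E_k$ is at most $\delta_k$. This keeps $\varrho\ge\frac12$ throughout, and it puts the endpoint within $\delta_k$ of $a_{k+1}$. Property (iii) is immediate from the construction.

To prove (ii), consider first a displacement $d/I-\kappa_iu$ in an advance. A later point of this advance, or of the turn following it, has base component $p_{i+1}+\lambda d$ with $\lambda\ge0$, and its $u$-coordinate is at most $\varrho_{i+1}$. For such a point, (ii) follows from (3.7). All other later points of this colour are orthogonal to $u$, and for them (ii) holds because the base path is outward.

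The $i$th displacement in a turn is a positive multiple of $-\sin(i\vartheta)u+\cos(i\vartheta)u'$. Its inner product with later points of that turn is nonnegative. Every other later point $y$ of the same colour satisfies $\langle y,u\rangle=0$ and $\langle y,u'\rangle\ge0$. For colour $8$ this holds because the final turns of distinct paths lie in orthogonal planes. □

*Proof of Theorem 3.3* Put $\delta_k=2^{-k}/500$.

**Step 1. Parameters.** Let $\theta=1+\varepsilon/2$. Choose $q\ge q_0$ with

$$\alpha:=\theta(1-10/q)>1,\qquad\alpha':=\theta(1+10/q)<1+\varepsilon,$$

and let $p=2^{q^3}$. For each $j$, take the pusher of Theorem 3.5 with $N=\lceil j^\theta\rceil$. Append copies of the whole space so that it has exactly $p$ sets. Its length $\ell_j$ and step bound $s_j$ satisfy

$$\ell_j=O(j^{\alpha'}),\qquad\ell_js_j^2=O(j^{-\alpha}).$$

Here and below, implied constants depend only on $\varepsilon$.

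For all large $j$, Lemma 3.6 applies with $\eta=2^{-j}$. It gives a space $V_j$, cones $K_{j,1},\dots,K_{j,3p}$ and products $T_j^\pm$ with error $O(4^{-j}j^{-\alpha})$. Put $R_j=\lceil4^j\log j\rceil$.

Let $c_0$ be the constant in (3.10) below, which depends only on $\varepsilon$. Choose $I_k\ge3$ so large that the products $T_j^\pm$ exist for $j\ge I_k-1$ and

$$c_0\sum_{j\ge I_k}(j^{-\alpha}\log j+j^{-4})\le\delta_k.\tag{3.8}$$

**Step 2. Nine cones for the excursions.** Take the paths of Lemma 3.8. Let $H'=X\oplus\ell^2$ and $H=H'\oplus\mathbb R$, so that $H$ is isometric to $\ell^2$. Define the half-spaces

$$B_\nu=\{y\in H':\langle\Delta_\nu,y\rangle\ge0\}.$$

By Lemma 3.8(i), $P_{B_\nu}y_\nu=y_\nu'$.

Choose positive numbers $\omega_\nu$ and integers $\Lambda_\nu$ in the order $\omega_1,\Lambda_1,\omega_2,\dots$, such that

$$\omega_{\nu+1}\le\omega_\nu/2,\qquad(1+\omega_\nu)^{-\Lambda_\nu}+2\Lambda_\nu\omega_{\nu+1}\le2^{-\nu}/500.\tag{3.9}$$

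We also require $16R_{I_k}\omega_\nu\le\delta_k$ when $\nu$ is the first edge of $\mathcal E_k$. For $c=1,\dots,8$, let

$$\varphi_c=\frac12\sum_{\chi(\nu)=c}\omega_\nu\,d(\cdot,B_\nu)^2,\qquad E_c=\big\{(y,t)\in H:t\ge\sqrt{2\varphi_c(y)}\big\}.$$

The function $\sqrt{2\varphi_c}$ is continuous, convex and positively homogeneous. Thus $E_c$ is a closed convex cone, as is $H'$.

For $y\in H'$, the point $S_cy:=P_{H'}P_{E_c}y$ minimizes $\|\cdot-y\|^2+2\varphi_c$. Hence $S_c=(I+\nabla\varphi_c)^{-1}$ on $H'$. In particular, $S_c$ carries $y$ to any $y'\in H'$ with error $\|y'+\nabla\varphi_c(y')-y\|$.

Let $c=\chi(\nu)$ and $v_i=y_\nu'-(1+\omega_\nu)^{-i}\Delta_\nu$. Then $v_0=y_\nu$ and

$$v_{i+1}+\omega_\nu(I-P_{B_\nu})v_{i+1}=v_i.$$

By Lemma 3.8(ii), the terms of $\nabla\varphi_c(v_{i+1})$ with index below $\nu$ vanish. The terms with index above $\nu$ have total norm at most $2\omega_{\nu+1}$. By (3.9), $S_c^{\Lambda_\nu}$ therefore carries $y_\nu$ to $y_\nu'$ with error $2^{-\nu}/500$. Let $W_k$ be the resulting product of projections along $\mathcal E_k$.

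**Step 3. Cones for the waiting periods.** Put $m=9p+9$. Choose $J_k>I_k$ larger than the number of factors of $W_k$, and so large that

$$8m\,2^{-J_k/2}\ell_{J_k}\le\delta_k.$$

For each $k$, take orthonormal vectors $u_j^k$, $I_k-1\le j\le J_k$, with

$$u^k_{J_k}=a_k,\qquad u^k_{I_k-1}=b_k.$$

Place all the intermediate vectors, and copies $V_j^k$ of $V_j$, in mutually orthogonal subspaces of the summand $\ell^2$ of $H'$.

For $I_k\le j\le J_k$, identify $\Pi_j^k=\operatorname{span}(u_j^k,u_{j-1}^k)$ with $\mathbb R^2$, giving $u_j^k$ the angle $-\pi/4$ and $u_{j-1}^k$ the angle $\pi/4$. When $j$ is restricted to one residue class modulo $3$, the spaces $\Pi_j^k\oplus V_j^k$ are mutually orthogonal.

For each residue class and each $a\le3p$, consider the set of points of $H$ whose component in $\Pi_j^k\oplus V_j^k$ lies in $K_{j,a}$, for all $k$ and all $j$ in that class. This is a closed convex cone. Its projection acts on each of these components separately and leaves their orthogonal complement unchanged.

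These $9p$ cones, together with $E_1,\dots,E_8$ and $H'$, are $Q_1,\dots,Q_m$. From now on, $T_j^\pm$ means the corresponding word run on the cones of the class of $j$.

**Step 4. The order and its orbit.** Start at $x_1=a_1$. The order consists of cycles $k=1,2,\dots$, each with three parts. We drop the index $k$ from $I_k$, $J_k$, $u_j^k$ and $\Pi_j^k$.

By Lemma 3.8(iii), a nonnegative combination of the $u_j$ belongs to all the $B_\nu$, except possibly those coming from $\mathcal E_k$. If its $b_k$-coordinate is zero, it belongs to those as well, and so it is fixed by all nine projections of Step 2.

*(a) Waiting.* Make $2^{\lfloor J/2\rfloor}$ cyclic sweeps through all $m$ cones. By Lemma 3.6(ii), each projection carries $a_k$ to itself with error $8\cdot2^{-J}\ell_J$. So this part carries $a_k$ to itself with error $\delta_k$.

*(b) Acceleration.* For $j=J,J-1,\dots,I$, repeat $R_j$ times the *round* that applies

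$$T_j^+,\quad T_{j+1}^+,\quad T_{j-1}^-,\quad S_1,\dots,S_8.$$

Every round uses all $m$ cones.

Consider a unit vector in $\Pi_j$ with angle $\psi\in[-\pi/4,\pi/4]$. The product $T_j^+$ carries it to the unit vector with angle

$$\psi'=\psi+4^{1-j}(1-\tan\psi).$$

Since $\pi/4-\psi\le1-\tan\psi\le2(\pi/4-\psi)$, we have

$$0\le\pi/4-\psi'\le(1-4^{1-j})(\pi/4-\psi).$$

The component of this new vector in $\Pi_{j+1}$ is a nonnegative multiple of $u_j$, which has angle $\pi/4$ there. Its component in $\Pi_{j-1}$ is a nonnegative multiple of $u_{j-1}$, which has angle $-\pi/4$ there. By Lemma 3.6(i), both $T_{j+1}^+$ and $T_{j-1}^-$ carry the vector to itself. If one of these neighbouring planes is absent, the corresponding product fixes the vector. Each of the three errors is $O(4^{-j}j^{-\alpha})$.

After $R_j$ rounds, the angle has gone from $-\pi/4$ to within $2j^{-4}$ of $\pi/4$. Apart from the contribution of the $S_c$, these rounds therefore carry $u_j$ to $u_{j-1}$ with error

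$$c_0(j^{-\alpha}\log j+j^{-4}).\tag{3.10}$$

The mappings $S_c$ fix the vectors considered here unless $j=I$. For $j=I$, each application has error at most $2\omega_\nu$, where $\nu$ is the first edge of $\mathcal E_k$. These errors total at most $\delta_k$. By (3.8), part (b) carries $a_k$ to $b_k$ with error $2\delta_k$.

*(c) Excursion.* Apply $W_k$. This follows $\mathcal E_k$ with the errors found in Step 2. Replacing the endpoint of $\mathcal E_k$ by $a_{k+1}$ adds an error $\delta_k$.

The sum of all errors in all cycles is at most

$$4\sum_k\delta_k+\sum_\nu2^{-\nu}/500=1/100.$$

Hence $\langle x_n,e_1\rangle\le1/100$ at the start of each cycle, and $\langle x_n,e_1\rangle\ge1/20-1/100$ at some time in each excursion. So $\{x_n\}$ does not converge weakly.

**Step 5. The gaps.** If $n$ lies in a sweep of part (a) other than the last one, then $L(n)\le2m$.

At every other time $n$ of cycle $k$ we have $n\ge2^{\lfloor J_k/2\rfloor}$, so $J_k=O(\log n)$. Each sweep and each round uses every cone. Their lengths in this cycle are $O(J_k^{\alpha'})$. The excursion has length at most $J_k$ and is followed by a sweep. Consequently $L(n)=O((\log n)^{\alpha'})$. Since $\alpha'<1+\varepsilon$, the proof is complete. □

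**Remark 3.9** (i) The number of cones in Theorem 3.3 grows as $\varepsilon\to0$. We have not determined the critical gap for a prescribed number of sets. Nor do the theorems decide gaps that are $(\log n)^{1+o(1)}$ but not $O(\log n)$.

(ii) Theorem 3.1 relies on (2.1), which is a property of projections. It makes no assertion about general nonexpansive mappings $S,T$ or a general monotone mapping $f$ in (1.2).

(iii) Theorem 3.3 does apply to these larger classes. A projection is a nonexpansive mapping, the resolvent of a normal cone, and an extragradient step with $f=0$. Thus the gap bound $(\log n)^{1+\varepsilon}$ does not guarantee weak convergence of successive steps of these kinds for arbitrary finite families of fixed point, zero point or variational inequality constraints.

## 4 Applications

In this section we apply Theorem 3.1 and its proof to random orders and to convex minimization.

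Almost sure convergence of randomized methods is usually proved for fixed data by supermartingale arguments, as in [12]. The exceptional null set then depends on the data. In the next result it does not, so the constraints may even be chosen after the whole order is known.

**Theorem 4.1** *Let $r$ be a random order on $\{1,\dots,m\}$. Suppose that, for some $\pi_0>0$,*

$$\mathbb P\big(r(n)=i\mid r(1),\dots,r(n-1)\big)\ge\pi_0\quad\text{for all }n\text{ and }i.$$

*Then, on a single event of probability one, (1.4) converges weakly to a point of $\Gamma$ for every problem (1.3) with $\Gamma\ne\emptyset$, every starting point in $C$, and all parameters allowed in Theorem 3.1.*

*Proof* We have $\mathbb P(L(n)>L)\le m(1-\pi_0)^L$. For $L=\lceil(2/\pi_0)\log n\rceil$ this is at most $mn^{-2}$. By the Borel–Cantelli lemma, $L(n)=O(\log n)$ almost surely. This event depends only on the order, and Theorem 3.1 applies on it. □

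The method also allows unbounded gaps for common minimizers of smooth convex functions. This includes split minimization, where each function is composed with a bounded linear operator. We do not claim that the exponent in the following result is optimal.

**Theorem 4.2** *Let $\phi_1,\dots,\phi_m:H\to[0,\infty)$ be convex functions with $1$-Lipschitz gradients. Suppose that*

$$\Gamma=\{x\in C:\phi_i(x)=0\text{ for all }i\}\ne\emptyset.$$

*Let $x_1\in C$, let $\gamma_n\in[a,1-a]$ for some $a>0$, and define*

$$x_{n+1}=P_C\big(x_n-\gamma_n\nabla\phi_{r(n)}(x_n)\big).$$

*If $L(n)=O(\sqrt{\log n})$, then $\{x_n\}$ converges weakly to a point $z\in\Gamma$, and $z=\lim P_\Gamma x_n$.*

*Proof* The descent lemma and $\phi_i\ge0$ give $\|\nabla\phi_i\|^2\le2\phi_i$. A second use of that lemma shows that $\sqrt{2\phi_i}$ is $1$-Lipschitz. Put $\rho=\max_i\sqrt{2\phi_i}$ and $s_n=\sqrt{2\phi_{r(n)}(x_n)}$. Then $\|x_{n+1}-x_n\|\le s_n$. For $y\in C$, convexity gives

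$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-a^2s_n^2+\rho(y)^2.$$

Hence $\sum s_n^2<\infty$, and (3.2) holds as before.

Suppose that $\rho_N\ge\delta>0$ for infinitely many $N$, and define $K$ and $n_k$ as in the proof of Theorem 3.1. In place of (3.3) we obtain $\delta^2/4\le\delta^24^{-k}(N-n_k)$. Adding over $k$, and using $\delta2^{-k}<\rho_n$ for $n_k<n\le N$, we get

$$\frac{K\delta^2}4\le\frac{\delta^2}3+\frac43\sum_{N/2\le n\le N}\rho_n^2\le\frac{\delta^2}3+6L^2E_N=o(\log N).$$

This contradiction shows that $\rho_n\to0$. Each $\phi_i$ is weakly lower semicontinuous, so Lemma 2.2 completes the proof. □
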